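\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\mix}{\hat P^{(\mathrm{mix})}}
\newcommand{\tcal}{\mathcal{T}}

\title{\textbf{Adapting to Every Graphon: Complete Candidate Sets and Iterated Logarithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Model mixing gives a network estimator that is about as accurate as the best member of a list of candidates. We ask how long the list must be before no other method can do appreciably better, and what such a list costs. The network has $n$ nodes and bounded expected degrees, and comes from an arbitrary bounded graphon. No smoothness, rank or identifiability condition is imposed. We prove that $\exp(n^{\Theta(1/\log^* n)})$ candidate models are necessary and sufficient to approximate the law of every such network in total variation, where $\log^*$ is the iterated logarithm. We then compare the mixture of these candidates with the Bayes oracle that knows the graphon, on a scale where the trivial regret is of order $n$. Averaged over the hold-out proportion, the minimax regret is $n^{\Theta(1/\log^* n)}$. When nothing is held out, it is $n^{1/2+o(1)}$ once the degree bound exceeds a constant. The mixing estimator attains both rates. For growing degrees, the averaged regret is $n^{o(1)}$ exactly when the degree bound grows more slowly than every iterate of the logarithm.
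\end{abstract}

\section{Introduction}

Estimating the connection probabilities behind one observed network is a basic task in network analysis, and link prediction depends on it. Many models have been proposed for this task. In a large empirical comparison, Ghasemian et al.\ \cite{ghasemian} found that no single method is best everywhere, while a combination of many methods appears to be nearly optimal. Averaging over block models also tends to predict better than selecting one \cite{valles}. Li and Le \cite{lile} gave theoretical support for combining. They fit a list of candidate methods to a random part of the network and mix the fits on the remaining part, and they showed that the result nearly matches the best candidate.

Such a guarantee is only as strong as the list. One would really like to match the best of \emph{all} methods. Under a graphon model, the best method is the Bayes rule that knows the graphon, so this is the empirical Bayes problem of Robbins \cite{robbins} for networks. For independent Poisson or normal observations with bounded means, the total regret against the Bayes rule is polylogarithmic \cite{pw}. Empirical Bayes methods for exchangeable arrays have also been proposed \cite{wwb}. For networks, however, the available risk bounds \cite{glz,ktv,bccg} are informative only when the degrees grow. At bounded degree their remainders are as large as the risk of the zero estimator. In that regime the graphon cannot be identified, and it is a delicate question when two graphons generate similar graphs \cite{br}. Work on universal graph compression \cite{da,bhatt} addresses the related problem of logarithmic loss, with remainders no sharper than $o(n)$.

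This paper determines the cost of not knowing the graphon. The main result is structural. At bounded degree, the law of the entire network is determined, up to total variation $n^{-2}$, by $n^{\Theta(1/\log^* n)}$ bits of information about the graphon. This is fewer than any power of $n$ and more than any power of $\log n$. The statement includes models with phase transitions, in which the posterior has long-range correlations. It follows that mixing a suitable finite list is asymptotically as good as knowing the graphon, even when the oracle uses all the data. We prove corresponding lower bounds for every estimator.

Section~\ref{sec:method} defines the estimator and states the results. Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Complete mixing and its properties}\label{sec:method}

\paragraph{Notations.} We write $\|\cdot\|_F$ for the Frobenius norm, $\|\mu\|_1=\sum_G|\mu(G)|$ for a signed measure on graphs, and $\KL$ for relative entropy. A graph on $[n]$ is identified with its edge set, so $|G|$ is its number of edges. The letters $c,C$ denote positive absolute constants that may differ between appearances. Throughout, $n$ exceeds an absolute constant and $1\le d\le\log n$.

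A \emph{graphon} is a symmetric measurable function $W:\mathcal X^2\to[0,1]$ on a probability space $(\mathcal X,\lambda)$. Draw $x_1,\dots,x_n$ independently from $\lambda$ and set
\[
P_{ij}=\rho W(x_i,x_j)\quad(i\ne j),\qquad P_{ii}=0,\qquad \rho=d/n .
\]
Given $P$, the network $A$ has independent edges with these probabilities \cite{bjr}. Let $\mu_W$ be the unconditional law of $A$.

As in \cite{lile}, a hold-out set $\Omega$ contains each node pair independently with probability $p\in[0,1)$. The training network $G=A(\Omega^c)$ is obtained by deleting the edges in $\Omega$. Its law is $\mu_{(1-p)W}$, and $G=A$ when $p=0$. An estimator $\hat P$ is a function of $G$ and $p$. The \emph{oracle} $\hat P^W=\E_W[P\mid G]$ has the smallest mean squared error of all estimators, including those designed for $W$. Define the regret
\begin{equation}\label{eq:reg}
\Reg_p(\hat P,W)=\frac{\E_W\|\hat P-P\|_F^2-\E_W\|\hat P^W-P\|_F^2}{\rho}
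=\frac{\E_W\|\hat P-\hat P^W\|_F^2}{\rho}.
\end{equation}
On this scale one regular unknown parameter costs $O(1)$, and the zero estimator costs up to $nd$.

All our rates depend on the number of exponentiations needed to pass from $d$ to $n$:
\[
J=J(n,d)=\min\{j\ge1:\ \exp^{(j)}(d)\ge n\},
\]
where $\exp^{(j)}$ is the $j$th iterate of $\exp$. We have $J\le J(n,1)=\log^* n$, and $J=\log^*n-O(1)$ when $d$ is fixed.

\subsection{The size of a complete candidate set}

\begin{thm}[Complete candidate sets]\label{thm:cover}\leavevmode
\begin{itemize}
\item[(a)] There are graphons $W_1,\dots,W_m$, depending only on $n$ and $d$, such that $\log m\le n^{C/J}$ and
\[
\min_{1\le a\le m}\|\mu_W-\mu_{W_a}\|_1\le n^{-2}\qquad\text{for every graphon } W.
\]
\item[(b)] Any list with this property has $\log m\ge n^{c/J}$. This remains true if $n^{-2}$ is replaced by $1/2$ and only graphons with values in $[1/2,1]$ have to be approximated.
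\end{itemize}
\end{thm}

\begin{rem}
The iterated logarithm comes from a competition. Each step away from a node filters the information about its position through a bounded kernel. After $r$ steps, the $q$th singular value is at most about $q^{-r/2}$, so only $n^{O(1/r)}$ directions are visible. But the weighted count of neighborhoods of radius $r$ is a tower of exponentials of height $r$, which limits $r$ to order $J$. The same growth produces iterated logarithms in the size of the largest neighborhood of a sparse random graph \cite{fr}. Part (b) shows that each layer really can add an exponential to the number of visible parameters.
\end{rem}

The difficulty in part (a) is to pass from neighborhoods to the whole network without any decay of posterior correlations. We do this by an exact expansion in which everything outside the neighborhoods under study sums to a probability measure.

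\subsection{Mixing with likelihood weights and adaptivity to all methods}

Add the constant graphon $1$ to the list in Theorem~\ref{thm:cover}(a). We mix the Bayes rules of the candidates in proportion to their likelihoods:
\begin{equation}\label{eq:mix}
\mix=\sum_{a=1}^m\pi_a\hat P^{W_a},\qquad
\pi_a=\frac{\mu_{(1-p)W_a}(G)}{\sum_{b=1}^m\mu_{(1-p)W_b}(G)} .
\end{equation}
This estimator sees exactly the same data as the oracle.

\begin{thm}[Regret of complete mixing]\label{thm:upper}
For every graphon $W$,
\[
\int_0^1\Reg_p(\mix,W)\,dp\le n^{C/J},
\qquad
\sup_{0\le p\le1/2}\Reg_p(\mix,W)\le n^{1/2+C/J}.
\]
\end{thm}

In \cite{lile} the candidates are fitted to $A(\Omega^c)$, while the aggregate may use all of $A$. In that setting Theorem~\ref{thm:upper} gives an oracle inequality in expectation whose candidate set contains every method.

\begin{coro}[Adaptivity to all methods]\label{cor:all}
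For each $p\in(0,1)$ there is an estimator $\bar P$, computed from $A$, such that for every graphon $W$,
\[
\E_W\|\bar P-P\|_F^2\le\inf_f\E_W\|f(A(\Omega^c))-P\|_F^2+\rho\,n^{C/J}/p .
\]
The infimum is over all functions $f$, which may depend on $W$.
\end{coro}

\begin{ex}
Fix $d$ and take $p=0$. Given all positions and the edges among the other nodes, nodes $i$ and $j$ are both isolated with probability at least $\ee^{-4d}$. On that event any estimator is a function of those other edges, which are independent of $(x_i,x_j)$. The oracle's risk is therefore at least $n(n-1)\rho^2\ee^{-4d}\,\mathrm{Var}\,W(x_1,x_2)$. Uniformly over graphons with this variance bounded away from zero, Theorem~\ref{thm:upper} gives
\[
\frac{\E_W\|\mix-P\|_F^2}{\E_W\|\hat P^W-P\|_F^2}\le1+n^{-1/2+o(1)}.
\]
\end{ex}

\subsection{Limits of adaptivity: Minimax lower bounds}

\begin{thm}[Lower bounds for every estimator]\label{thm:lower}
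There is an absolute constant $d_0$ such that every estimator $\hat P$ satisfies:
\begin{itemize}
\item[(a)] $\sup_W\int_0^1\Reg_p(\hat P,W)\,dp\ge n^{c/J}$;
\item[(b)] $\sup_W\Reg_0(\hat P,W)\ge c\sqrt n/d$, provided that $d\ge d_0$.
\end{itemize}
\end{thm}

The two bounds have different causes. Part (a) counts the features of the graphon that can be learned. Part (b) uses just two graphons. A hidden community becomes detectable within a window of densities of width $O(n^{-1/2})$, and the cost of learning that one bit is concentrated in the window.

\begin{coro}[Minimax rates]\label{cor:rates}
Uniformly over $1\le d\le\log n$, both
\[
\inf_{\hat P}\sup_W\int_0^1\Reg_p(\hat P,W)\,dp
\qquad\text{and}\qquad
\inf_Q\sup_W\KL(\mu_W\|Q)
\]
lie between $n^{c/J}$ and $n^{C/J}$, where $Q$ ranges over all laws on graphs. They are $n^{\Theta(1/\log^*n)}$ for fixed $d$. They are $n^{o(1)}$ if and only if $d$ is eventually smaller than every iterate of the logarithm of $n$. For fixed $d\ge d_0$,
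\[
\inf_{\hat P}\sup_W\Reg_0(\hat P,W)=n^{1/2+o(1)}.
\]
\end{coro}

The second quantity is the minimax redundancy of lossless compression for this class of networks.

\section{Discussion}\label{sec:disc}

For networks of bounded degree, uncertainty about the model is asymptotically negligible beside uncertainty about the node positions. A sufficiently rich mixture is therefore nearly optimal, as the experiments in \cite{ghasemian,lile} suggest.

The results are information-theoretic. The candidate list is found by exhaustive search, and we have no efficient algorithm for \eqref{eq:mix}. Even for a known sparse block model, the Bayes risk is conjectured to be unattainable in polynomial time for some parameters \cite{dkmz}. Three statistical questions also remain. We have not matched the constants $c$ and $C$ in the exponent. We have not determined the rate at $p=0$ for $d<d_0$. Finally, the proofs use independent positions, and do not cover a fixed matrix $P$ known to the oracle up to relabeling.

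\appendix

\section{Construction of the candidate set}

Let $N=n^{10}$. Call a graphon \emph{binary} if it is $\{0,1\}$-valued and is defined on $[N]$ with the uniform measure.

\begin{lem}\label{lem:binary}
For every graphon $W$ there is a binary graphon $V$ with $\|\mu_V-\mu_W\|_1\le n^{-3}$.
\end{lem}

\begin{proof}
Draw $u_1,\dots,u_N$ independently from $\lambda$. Given these, draw independent $V_{ab}=V_{ba}\sim\mathrm{Bernoulli}(W(u_a,u_b))$ for $a<b$, and put $V_{aa}=0$. For an injection $\sigma:[n]\to[N]$, let $L_\sigma$ be the law of the graph with edge probabilities $\rho V_{\sigma(i)\sigma(j)}$. Then $\E L_\sigma=\mu_W$. The average $\tilde\mu$ of the $L_\sigma$ satisfies $\|\tilde\mu-\mu_V\|_1\le n^2/N$.

For two injections let $I=\sigma^{-1}(\sigma'([n]))$, and let $e_I(G)$ count the edges of $G$ meeting $I$. We have $L_\sigma(G)\le\rho^{e_I(G)}L_\sigma(G-I)$, where the last factor is the probability of the induced graph outside $I$. That factor is independent of $L_{\sigma'}(G)$. Hence
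\[
\sum_{G:\mu_W(G)>0}\frac{\E L_\sigma(G)L_{\sigma'}(G)}{\mu_W(G)}
\le\sum_G\rho^{e_I(G)}\,\E L_\sigma(G-I)\le(1+\rho)^{n|I|}\le \ee^{d|I|}.
\]
For independent uniform $\sigma,\sigma'$, a given set of $\ell$ nodes lies in $I$ with probability at most $(n/N)^\ell$. Since $\ee^d\le n$,
\[
\E\|\tilde\mu-\mu_W\|_1^2\le\E\chi^2(\tilde\mu\|\mu_W)\le(1+\ee^dn/N)^n-1\le2n^{-7}.
\]
Some realization of $V$ therefore has the required property.
\end{proof}

There are at most $\exp(n^{20})$ binary graphons. This proves Theorem~\ref{thm:cover}(a) when $J$ is below any given absolute constant. For the rest of this appendix we assume that $J$ is large, and we set
\[
r=\lfloor J/4\rfloor,\quad k=\lceil n^{1/J}\rceil,\quad s=\Big\lceil\frac{\log n}{J}\Big\rceil,\quad
z=30d\,\ee^{4J},\quad\beta=\sqrt{\frac{\log k}{3}},\quad\theta=\ee^{-\beta}.
\]
Because $J\le\log^*n$, both $k$ and $1/\theta$ eventually exceed every fixed power of $\log n$.

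Let $\mathcal F$ be the set of connected graphs $F$ on subsets of $[n]$, with $u(F)\ge1$ marked nodes, in which every node is within distance $2r$ of a mark. The \emph{cycle rank} of a connected graph is its number of edges minus its number of nodes plus one.

\begin{lem}\label{lem:count}
We have $z\le\log n$. For every integer $b\ge0$,
\[
\sum_{F\in\mathcal F:\ \text{cycle rank}\,\ge b}(z/n)^{|F|}\theta^{u(F)}\le(2b)!\,n\,(z/n)^b .
\]
\end{lem}

\begin{proof}
Put $z_1=z\ee^{z+3}$, $T_0=z_1$ and $T_{i+1}=z_1\ee^{T_i}$. Then $T=T_{2r}$ is the exponential generating function of labeled rooted trees of height at most $2r$, evaluated at $z_1$. We have $3T_{i+1}\le\exp(3T_i)$. For large $J$ we also have $3z_1\le\exp^{(3)}(\max\{d,J\})$ and $\max\{d,J\}\le\exp^{(r)}(d)$. By the minimality of $J$,
\[
z\le T\le\exp^{(3r+3)}(d)\le\exp^{(J-2)}(d)<\log n .
\]
In particular $\theta T\le1/2$.

Suppose that $F$ has $v$ nodes, $u$ marks and cycle rank at least $b$. It consists of a spanning forest of $u$ trees of height at most $2r$, rooted at the marks, and at least $u-1+b$ other edges. Fix the forest and let $x=zv^2/n\le zv$. The choices of the other edges have total weight at most
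\[
\sum_{i\ge u-1+b}\frac{x^i}{i!}\le\frac{x^{u-1+b}\ee^{x}}{(u-1)!}
\le(z/n)^{u-1+b}\,(2b)!\,(u-1)!\,\ee^{(z+3)v},
\]
where we used $v^i\le i!\,\ee^v$ three times. The forest has $v-u$ edges, so the full edge weight is at most $(2b)!\,(u-1)!\,(z/n)^{b-1}(z_1/n)^v$. Since $\binom nv\le n^v/v!$, the sum of $(z_1/n)^v$ over these forests with $u$ trees is at most $T^u/u!$. Finally, $\sum_{u\ge1}(\theta T)^u/u\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(a)]
We assign a short record to each binary graphon, and show that equal records force nearly equal laws. The bookkeeping follows the style of polymer expansions \cite{kp}, but no convergence theorem is needed.

\smallskip\noindent\emph{Step 1: A reference block model.}
Let $V$ be binary, and draw $y_1,\dots,y_k$ independently and uniformly from $[N]$. By Hoeffding's inequality, a given tuple $(w_1,\dots,w_\ell)\in[N]^\ell$ violates
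\[
\Big|\frac1N\sum_{x}\prod_iV(x,w_i)-\frac1k\sum_{a}\prod_iV(y_a,w_i)\Big|\le\sqrt{\frac{\ell\log N}{k}}
\]
with probability at most $2N^{-2\ell}$. By the union bound, we can fix a sample for which the inequality holds for all tuples of all lengths.

Extend $V$ to the disjoint union $[N]\sqcup[k]$ by treating $a\in[k]$ as a copy of $y_a$. Let $B$ be its restriction to $[k]^2$. Let $\lambda$ and $\nu$ be uniform on $[N]$ and $[k]$, and put $\eta=\lambda-\nu$. Then $\|\eta\|_1=2$. For all $\ell\ge0$ and all $w_i$ in the extended space,
\begin{equation}\label{eq:disc}
\Big|\int\prod_{i\le\ell}V(x,w_i)\,\eta(dx)\Big|\le2^\ell k^{-1/3}=2^\ell\ee^{-\beta^2}.
\end{equation}

\smallskip\noindent\emph{Step 2: Clusters.}
For a graph $H$ on $[n]$ define
\[
t(H,V)=\int\prod_{ij\in H}V(x_i,x_j)\,d\lambda^n,\qquad
\chi_H=\bigotimes_{ij\in H}(\delta_1-\delta_0)\otimes\bigotimes_{ij\notin H}\delta_0 ,
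\]
where $\delta_0,\delta_1$ are point masses. The Bernoulli law with mean $w$ is $\delta_0+w(\delta_1-\delta_0)$, so
\begin{equation}\label{eq:mobius}
\mu_V=\sum_H\rho^{|H|}\,t(H,V)\,\chi_H .
\end{equation}

Fix $H$ and measure distances in $H$. Split a set $S\subset[n]$ into \emph{clusters}, the classes of the transitive closure on $S$ of the relation ``distance at most $2r$''. For a cluster $X$, let $X_h$ be the set of nodes at distance exactly $h$ from $X$. Call $X_0\cup\dots\cup X_{r-1}$ its \emph{interior}. The \emph{shape} of $X$ is the graph on $X_0\cup\dots\cup X_r$ formed by the edges meeting the interior, with the nodes of $X$ marked. Each shape is connected, and different clusters of $S$ have node-disjoint shapes.

Define a function of the labels $x_{X_r}\in[k]^{X_r}$ by
\[
\zeta_X=\int\prod_{ij\in\text{shape}}V(x_i,x_j)\prod_{i\in X}\eta(dx_i)\prod_{i\in X_1\cup\dots\cup X_{r-1}}\nu(dx_i).
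\]
Expand $\lambda^n=(\nu+\eta)^n$, and let $S$ be the set of nodes that receive $\eta$. This gives
\begin{equation}\label{eq:polymer}
t(H,V)=\sum_{S\subset[n]}\int\prod_{X\text{ cluster of }S}\zeta_X\prod_{\substack{ij\in H\\ \text{meeting no interior}}}B(x_i,x_j)\,d\nu ,
\end{equation}
where every node outside the interiors is integrated against $\nu$.

We can write $\zeta_X=K_{r-1}\cdots K_1f_X$. Here $f_X$, a function on $[k]^{X_1}$, is the integral against $\eta^X$ of the product over the edges meeting $X$. The operator $K_h:L^2(\nu^{X_h})\to L^2(\nu^{X_{h+1}})$ has as its kernel the product of $B$ over the edges inside $X_h$ and between $X_h$ and $X_{h+1}$. An empty layer gives a one-dimensional space. Each $K_h$ has Hilbert--Schmidt norm at most one, and depends only on $B$ and the shape.

Let $e_X$ be the number of edges meeting $X$. By Tur\'an's theorem, $X$ contains an independent set $I$ with $|I|\ge|X|^2/(2e_X+|X|)$. Hence $\beta^2|I|+2e_X+|X|\ge2\beta|X|$. Integrating first over $I$ and using \eqref{eq:disc}, we get
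\begin{equation}\label{eq:activity}
\|f_X\|_\infty\le2^{|X|}2^{e_X}\ee^{-\beta^2|I|}
\le(2\ee^{1-2\beta})^{|X|}(2\ee^2)^{e_X}
\le\tfrac12\,\theta^{|X|}15^{e_X}=:a_X .
\end{equation}

\smallskip\noindent\emph{Step 3: The record.}
Call a connected marked graph \emph{small} if it has at most $s$ edges and cycle rank at most $3$. It can be specified by an unlabeled spanning tree, at most three more edges, and the marks. So there are at most $4^{s+1}(s+2)^62^{s+1}\le\ee^{3s}$ small shapes up to isomorphism.

Let $q=\lceil n^{10/(r-1)}\rceil$. By the Hilbert--Schmidt bound, each $K_h$ is the sum of an operator of rank at most $q$ and an operator of norm at most $q^{-1/2}$. The product $K_{r-1}\cdots K_1$ is therefore within $q^{-(r-1)/2}\le n^{-5}$ of an operator of rank at most $rq$. By the volume bound for nets, the image of the unit ball can be partitioned into at most $(5n^5)^{rq}$ cells of diameter at most $4n^{-5}$. Fix such a partition for each $B$ and for one representative of each small shape.

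The \emph{record} of $V$ consists of $B$ and, for each small shape, the cell containing $\zeta_X/a_X$. The logarithm of the number of records is at most
\begin{equation}\label{eq:records}
k^2+\ee^{3s}\,rq\log(5n^5)\le n^{C/J}.
\end{equation}
Now let $V,V'$ have the same record, and put $\Delta_X=\zeta'_X-\zeta_X$. By \eqref{eq:activity},
\begin{equation}\label{eq:delta}
\|\Delta_X\|_{L^2(\nu^{X_r})}\le\theta^{|X|}15^{e_X}\times
\begin{cases}n^{-4}&\text{if the shape of $X$ is small,}\\1&\text{otherwise.}\end{cases}
\end{equation}

\smallskip\noindent\emph{Step 4: Summing out the rest of the network.}
Write \eqref{eq:polymer} for $V'$, substitute $\zeta'_X=\zeta_X+\Delta_X$, and expand. Let $U$ be the union of the clusters that receive a factor $\Delta_X$. For fixed $U$, the set $S\setminus U$ ranges over all subsets of the nodes at distance greater than $2r$ from $U$. Insert the definition of $\zeta_X$ for its clusters. Summing over $S\setminus U$ then restores the measure $\nu+\eta=\lambda$ at each of those nodes. With $d_i$ the distance from $i$ to $U$, we obtain
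\begin{equation}\label{eq:resum}
t(H,V')=\sum_{U\subset[n]}\int\prod_{X\text{ cluster of }U}\Delta_X
\prod_{\substack{ij\in H\\ d_i,d_j\ge r}}V(x_i,x_j)
\prod_{r\le d_i\le2r}\nu(dx_i)\prod_{d_i>2r}\lambda(dx_i).
\end{equation}
The term $U=\emptyset$ is $t(H,V)$.

Substitute \eqref{eq:resum} into \eqref{eq:mobius} for $V'$. For fixed $U\ne\emptyset$, let $Y=\{i:d_i<2r\}$, and let $H_0$ be the set of edges of $H$ meeting $Y$. The pair $(U,H_0)$ determines $Y$, the set $\{i:d_i=2r\}$, the clusters of $U$ and their shapes. The graphs $H$ that give this pair are exactly $H_0\cup H_1$, with $H_1$ an arbitrary graph on $[n]\setminus Y$.

Sum over $H_1$ inside the integral. On the pairs outside $Y$, this produces the product of the laws $\mathrm{Bernoulli}(\rho V(x_i,x_j))$, which has norm one. On the pairs meeting $Y$, the factor of $\chi_H$ has norm $2^{|H_0|}$. The remaining factors $V$ are at most one, and the functions $\Delta_X$ depend on disjoint sets of variables. Consequently
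\begin{equation}\label{eq:tv}
\|\mu_{V'}-\mu_V\|_1\le\sum_{U\ne\emptyset}\sum_{H_0}(2\rho)^{|H_0|}\prod_{X\text{ cluster of }U}\|\Delta_X\|_{L^1(\nu^{X_r})}.
\end{equation}

Consider the graph formed by $U$ and the edges $H_0$, with $U$ marked. Its components are distinct members of $\mathcal F$, and they determine $(U,H_0)$. Each shape lies in one component, and is small if that component is small. By \eqref{eq:delta}, the right side of \eqref{eq:tv} is at most $\prod_{F\in\mathcal F}(1+w(F))-1$, where
\[
w(F)=(30\rho)^{|F|}\theta^{u(F)}\times\begin{cases}n^{-4}&\text{if $F$ is small,}\\1&\text{otherwise.}\end{cases}
\]
Recall that $30\rho=\ee^{-4J}z/n$. If $F$ is small or has more than $s$ edges, then $w(F)\le n^{-4}(z/n)^{|F|}\theta^{u(F)}$. Every other $F$ has cycle rank at least $4$. Lemma~\ref{lem:count}, with $b=0$ and $b=4$, gives
\[
\sum_Fw(F)\le n^{-3}+8!\,z^4n^{-3}\le n^{-2}/4 .
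\]
Thus $\|\mu_{V'}-\mu_V\|_1\le n^{-2}/2$. Choose one binary graphon for each record that occurs. Lemma~\ref{lem:binary} and \eqref{eq:records} finish the proof.
\end{proof}

\section{Regret of the mixing estimator}

We pass from a covering to a risk bound through relative entropy, as in \cite{yb}. A \emph{model} is a distribution of $P$ with entries in $[0,\rho]$. For a model $\mu$ and $t\in(0,1]$, let $\mu^t$ be the law of the graph $G$ with edge probabilities $tP$. Thus $t=1-p$. For two models $\mu,Q$ such that $Q^t$ has full support, define
\[
\Phi_t=\log\frac{\mu^t}{Q^t},\qquad D(t)=\KL(\mu^t\|Q^t),\qquad
\mathcal R(t)=\rho^{-1}\E_\mu\big\|\E_\mu[P\mid G]-\E_Q[P\mid G]\big\|_F^2 .
\]

\begin{lem}\label{lem:entropy}\leavevmode
\begin{itemize}
\item[(a)] $\mathcal R(t)\le16D'(t)+5d^2$.
\item[(b)] If the off-diagonal entries of $P$ are at least $w\rho$ under $Q$, then $D'(t)\le(\mathcal R(t)+1)/w$.
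\item[(c)] $tD'(t)\le\sqrt{nd}\,\big(2\|\Phi_t\|_{L^2(\mu^t)}+1\big)$.
\end{itemize}
\end{lem}

\begin{proof}
The support of $\mu^t$ does not depend on $t$ and is closed under edge deletion. For $G$ in the support and a pair $e\notin G$, put
\[
o^\mu_e=\frac{\mu^t(G+e)}{\mu^t(G)}=\E_\mu\Big[\frac{tP_e}{1-tP_e}\,\Big|\,G\Big],\qquad
S^\mu=|G|-\sum_{e\notin G}o^\mu_e .
\]
Define $o^Q_e$ and $S^Q$ in the same way. Differentiating the likelihood gives $t\,\partial_t\mu^t=S^\mu\mu^t$. In particular $\E_\mu S^\mu=0$, and
\begin{equation}\label{eq:deriv}
tD'(t)=\E_\mu[\Phi_tS^\mu]-\E_\mu S^Q
=\E_\mu\sum_{e\notin G}\Big(o_e^\mu\log\frac{o_e^\mu}{o_e^Q}-o^\mu_e+o^Q_e\Big).
\end{equation}
The second equality uses $\E_\mu[|G|\Phi_t(G)]=\E_\mu\sum_{e\notin G}o^\mu_e\Phi_t(G+e)$. This is a Bernoulli version of the mismatched estimation identity in \cite{aw}.

For $a\ge0$ and $b>0$,
\[
\frac{(a-b)^2}{2\max\{a,b\}}\le a\log\frac ab-a+b\le\frac{(a-b)^2}{b}.
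\]
Let $g_e=\E_\mu[P_e\mid G]-\E_Q[P_e\mid G]$. For $e\notin G$, both odds are at most $2t\rho$, and $|o^\mu_e-o^Q_e-tg_e|\le2t^2\rho^2$. For $e\in G$ we use $|g_e|\le\rho$. Hence
\[
\tfrac12\rho\,\mathcal R(t)=\E_\mu\sum_eg_e^2\le8\rho D'(t)+(8\rho^4+\rho^3)\,n^2/2,
\]
which gives (a). Under the assumption of (b), $o_e^Q\ge tw\rho$. Then $tD'(t)\le(t^2\rho\mathcal R(t)+4t^4\rho^4n^2)/(tw\rho)$, and (b) follows because $4\rho d^2\le1$.

For (c), note that $S^\mu$ and $S^Q$ are the conditional expectations, under the two models, of $\sum_e(1_{e\in G}-tP_e)/(1-tP_e)$. Given $P$, the summands are independent, centered and bounded by one, with total variance at most $nd$. Jensen's inequality gives $\E_\mu(S^\mu)^2\le nd$ and $\E_Q\exp(-S^Q/\sqrt{nd})\le\ee$. By the variational formula for relative entropy, $-\E_\mu S^Q\le\sqrt{nd}\,(D(t)+1)$. Apply the Cauchy--Schwarz inequality in \eqref{eq:deriv}, and use $D(t)\le\|\Phi_t\|_{L^2(\mu^t)}$.
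\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu$ be the model of $W$, and let $Q$ be the uniform mixture of the candidate models. Then $\mix=\E_Q[P\mid G]$, so $\Reg_p(\mix,W)=\mathcal R(1-p)$.

Random edge deletion contracts $\|\cdot\|_1$, so some candidate satisfies $\|\mu_{tW}-\mu_{tW_a}\|_1\le n^{-2}$. The event $\{\mu_{tW}>2\mu_{tW_a}\}$ therefore has $\mu_{tW}$-probability at most $2n^{-2}$. Outside it, $\Phi_t\le\log(2m)$. For every $G$ we have $\mu_{tW}(G)\le(t\rho)^{|G|}$, and comparison with the constant candidate gives $\Phi_t\le\log m+nd$. Also $\mu^t(\Phi_t<-x)\le\ee^{-x}$. Thus
\begin{equation}\label{eq:kl}
D(t)\le\|\Phi_t\|_{L^2(\mu^t)}\le\log(2m)+2d+2\le n^{C/J}.
\end{equation}
Integrating Lemma~\ref{lem:entropy}(a) proves the first bound. Combining parts (a) and (c) for $t\ge1/2$ proves the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
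Draw $p'$ uniformly from $[0,p]$, hold out pairs with probability $p'$, and compute \eqref{eq:mix}. Let $\bar P$ be the conditional mean of the result given $A$. The oracle's risk is nondecreasing in the hold-out proportion, since it can delete further edges itself. Apply Jensen's inequality and the first bound of Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower bounds}

For a finite prior on graphons with mixture model $Q$, we have $\E[\hat P^W\mid G]=\E_Q[P\mid G]$. By \eqref{eq:reg}, every estimator therefore satisfies
\begin{equation}\label{eq:bayes}
\text{prior mean of }\Reg_{1-t}(\hat P,W)\ \ge\ \text{prior mean of }\mathcal R(t).
\end{equation}
The prior mean of $D(t)$ is the mutual information between $W$ and $G$.

\begin{lem}\label{lem:packing}
For some $K\ge n^{c/J}$, there are $2^K$ graphons with values in $[1/2,1]$ and a rule that identifies each of them from $A$ with probability $1-o(1)$, uniformly.
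\end{lem}

\begin{proof}
We build a hierarchy of node types that can be distinguished by rooted tree statistics. Such statistics describe iterated degree distributions \cite{gr}. What we need is a bound on their variance.

\smallskip\noindent\emph{Step 1: The types.}
Let $\gamma=c_0/J$, where $c_0<1$ is a small constant chosen below. Let $K_*$ be a large absolute power of two. Let $K_0$ be the largest power of two not exceeding $\max\{K_*,\sqrt{(\log d)/2}\}$, and take a set $\tcal_0$ of $K_0$ types.

Given $\tcal_h$ of size $K_h=2^{b_h}$, split it into $\ell_h=2^{\lfloor\sqrt{b_h}\rfloor}$ equal parts, and let $\tcal_{h+1}$ be their Cartesian product. \emph{Link} each tuple to each of its entries. Thus $b_{h+1}=\ell_h(b_h-\lfloor\sqrt{b_h}\rfloor)$. If $K_*$ is large, then
\[
360\,\ell_h\le K_h,\qquad \ell_1>K_0,\qquad b_{h+2}\ge\ee^{b_h},\qquad K_{h+1}\le2^{K_h},\qquad\prod_h(1-b_h^{-1/2})^{-1}\le2 .
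\]
Let $r$ be the first index with $K_r\ge n^\gamma$. Since $d\le\exp(8K_0^2)\le\exp^{(3)}(b_0)$, we have $b_{2J+6}\ge n$, so $r\le8J$. Since $K_0=O(\sqrt{\log\log n})$, we have $K_2<n^\gamma$, so $r\ge3$. In the last step, use only the first $\ell$ parts, with $\ell\ge2$ as small as possible subject to $K_r\ge n^\gamma$. Then $K=K_r$ lies in $[n^\gamma,n^{2\gamma}]$.

\smallskip\noindent\emph{Step 2: The graphons.}
Index the graphons by subsets $\Xi\subset\tcal_r$. Each type in $\tcal_h$ has mass $K_h^{-2}$, except that types in $\tcal_r\setminus\Xi$ have mass zero. One further type $o$ takes the remaining mass, which exceeds $0.99$. For $x,y\ne o$, set $W(x,y)=1$ if they are linked and $W(x,y)=1/2$ otherwise.

Write $Wf(x)=\int W(x,y)f(y)\lambda(dy)$. By choosing first the values $W(x,o)$ and then $W(o,o)$ in $[1/2,1]$, we can prescribe any values in $[0.6,0.9]$ for the degree function $W1$. We prescribe $0.6$ at $o$, the value $0.65+0.05\,(h\bmod3)$ on $\tcal_h$ for $h\ge1$, and $K_0$ equally spaced values from $0.8$ to $0.9$ on $\tcal_0$.

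\smallskip\noindent\emph{Step 3: Unbiased statistics.}
Consider the branching process in which the children of a type $x$ individual form a Poisson process with intensity $d\,W(x,y)\lambda(dy)$. Say that a function $f$ of the type has \emph{cost} $\Gamma$ at depth $h$ if some statistic $g$ of the first $h$ generations satisfies
\[
\E_xg=f(x),\qquad\E_xg^2\le\Gamma^2\qquad\text{for all $x$ and all $\Xi$.}
\]
The statistic may use neither the types nor $\Xi$.

Suppose that $f_1,\dots,f_\ell$ have costs $\Gamma_i$ at depth $h$, with statistics $g_i$. Sum $d^{-\ell}\prod_ig_i(\text{subtree of }v_i)$ over ordered tuples $(v_1,\dots,v_\ell)$ of distinct children of the root. The mean of this sum is $\prod_iWf_i(x)$. The number $M$ of children is Poisson with mean $u\le d$, and its falling factorial satisfies
\begin{equation}\label{eq:poisson}
\E[(M)_\ell^2]=\sum_i\binom\ell i^2i!\,u^{2\ell-i}\le u^\ell(u+\ell)^\ell .
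\end{equation}
The subtrees are independent given $M$, so Minkowski's inequality gives the cost $(1+\ell)^{\ell/2}\prod_i\Gamma_i$. Expanding the product shows that, for constants $c_i$,
\begin{equation}\label{eq:product}
\prod_{i\le\ell}(Wf_i-c_i)\quad\text{has cost}\quad(1+\ell)^{\ell/2}\prod_i(\Gamma_i+|c_i|)\quad\text{at depth }h+1 .
\end{equation}

We claim that the indicator of each type in $\tcal_h$ has cost $K_h^{\varphi_h}$ at depth $h+1$, where
\[
\varphi_0=K_*^2,\qquad\varphi_{h+1}=(\varphi_h+3)/(1-b_h^{-1/2}).
\]
For $h=0$, the indicator is a Lagrange polynomial in $W1$ of degree $q=K_0+3$. Its coefficients have absolute sum at most $(20K_0)^q$. The statistic $(M)_i/d^i$ is unbiased for $(W1)^i$. By \eqref{eq:poisson}, its variance is at most $(1+q)^q/d$ for $i\le q$. The cost is therefore at most $1+\exp(K_0^2)/\sqrt d\le1+\exp(K_*^2)\le K_0^{\varphi_0}$.

Next let $a=(a_1,\dots,a_\ell)\in\tcal_{h+1}$. Away from $o$, the function $W(2K_h^21_{a_i})-1$ is the indicator of being linked to $a_i$. The product of these $\ell$ functions equals one at $a$ and vanishes outside $\{a,o\}\cup\tcal_{h-1}$, where $\tcal_{-1}=\emptyset$. For each value $u$ taken by $W1$ on $\{o\}\cup\tcal_{h-1}$, multiply by $(W1-u)/(W1(a)-u)$. The result is exactly $1_a$. The number of extra factors is $1$ if $h=0$, is $K_0+1$ if $h=1$, and is $2$ otherwise. It is thus at most $\ell$. Each denominator is at least $0.05$ in absolute value. By \eqref{eq:product}, the cost is at most
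\[
\big[40(1+2\ell)(2K_h^{\varphi_h+2}+1)\big]^\ell\le K_h^{(\varphi_h+3)\ell}\le K_{h+1}^{\varphi_{h+1}} .
\]
This proves the claim. In particular $\varphi_r\le2(\varphi_0+3r)\le CJ$, with $C$ independent of $c_0$.

\smallskip\noindent\emph{Step 4: Recovering $\Xi$.}
Generate $A$ by drawing an Erd\H{o}s--R\'enyi graph with edge probability $\rho$, assigning independent types, and keeping each edge with probability $W(x_i,x_j)$. In the Erd\H{o}s--R\'enyi graph, the neighborhoods of radius $r+1$ of the first $\lceil n^{1/4}\rceil$ nodes have expected total size at most $n^{1/4+o(1)}$. The usual breadth-first coupling makes them independent Poisson$(d)$ trees with probability $1-o(1)$. After typing and thinning, they become independent copies of the process in Step 3, with root types drawn from $\lambda$.

For each $a\in\tcal_r$, average the statistic for $1_a$ over these trees. The mean is $K^{-2}1_{a\in\Xi}$, and the variance is at most $K^{2\varphi_r}n^{-1/4}$. Thresholding at $K^{-2}/2$ recovers $\Xi$, except with probability at most $4K^{2\varphi_r+5}n^{-1/4}+o(1)$. Since $K\le n^{2c_0/J}$, this is $o(1)$ when $c_0$ is small enough.
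\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}(b) and Theorem~\ref{thm:lower}(a)]
The laws in Lemma~\ref{lem:packing} are at pairwise distance $2-o(1)$. No candidate is within $1/2$ of two of them, which proves Theorem~\ref{thm:cover}(b).

Put the uniform prior on these graphons. By Fano's inequality, the mutual information between $W$ and $G$ is at least $K/2$ at $t=1$. It tends to zero as $t\to0$. Integrate Lemma~\ref{lem:entropy}(b) with $w=1/2$ and use \eqref{eq:bayes}. The prior mean of $\int_0^1\Reg_p\,dp$ is then at least $K/4-1$. Decreasing $c$ gives Theorem~\ref{thm:lower}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We use an unbalanced two-block model. Such models can be detected below the Kesten--Stigum threshold \cite{nn}, and the second moment calculation below is in the style of \cite{nn,bmnn}.

Let $\alpha>0$ be a small absolute constant. Let $\phi_1,\dots,\phi_n$ be independent, equal to $\sqrt{(1-\alpha)/\alpha}$ with probability $\alpha$ and to $-\sqrt{\alpha/(1-\alpha)}$ otherwise. Give prior weight $1/2$ to each of the models
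\[
\mu_0:\ P_{ij}=\frac{16}n,\qquad\qquad\mu_1:\ P_{ij}=\frac{16+3\phi_i\phi_j}{n}.
\]
All off-diagonal entries lie in $[13/n,d_0/n]$, where $d_0=16+3/\alpha$. We apply Lemma~\ref{lem:entropy} with $d_0$ in place of $d$.

Let $H(t)$ be the conditional entropy of the model index given $G$. It is continuous and nonincreasing, with $H(0+)=\log2$. Put $Z=\mu_1^t/\mu_0^t$ and $\omega(t)=\sum_G\min\{\mu_0^t(G),\mu_1^t(G)\}$. If $h_2$ is the binary entropy function, then
\begin{equation}\label{eq:fano}
\omega(t)\log2\le H(t)\le h_2(\omega(t)/2).
\end{equation}

\smallskip\noindent\emph{Step 1: Detection at $t=1$.}
Under $\mu_1^1$, with probability tending to one, the small block has $(\alpha+o(1))n$ nodes and spans at least $(1.5\alpha-o(1))n$ edges. Under $\mu_0^1$, the expected number of sets of $v$ nodes spanning at least $1.4v$ edges is at most $[C(v/n)^{0.4}]^v$. For small $\alpha$, the sum over $\alpha n/2\le v\le2\alpha n$ tends to zero. Hence $H(1)=o(1)$.

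Choose $t_1$ with $H(t_1)=1/200$. By \eqref{eq:fano},
\begin{equation}\label{eq:Z}
\mu_1^t(Z\le28)\le28\,\omega(t)\le1/4\qquad(t\ge t_1).
\end{equation}

\smallskip\noindent\emph{Step 2: Detection forces a large overlap.}
Let $L(\phi,G)$ be the likelihood ratio given $\phi$, so that $Z=\E_\phi L$. For two label vectors put $R=n^{-1}\sum_i\phi_i\phi_i'$. Independence of the edges gives
\[
\E_{\mu_0^t}L(\phi,G)L(\phi',G)=\prod_{i<j}\Big(1+\frac{9t\,\phi_i\phi_i'\phi_j\phi_j'}{16n(1-16t/n)}\Big)\le\exp(0.3\,tnR^2).
\]
For independent prior draws, the $\phi_i\phi_i'$ are centered, have variance one, and are bounded by $1/\alpha$. Hoeffding's inequality gives $\p(|R|>u)\le2\exp(-n\alpha^2u^2/2)$. Thus $\E_{\mu_0^t}Z^2\le4$ for $t\le\alpha^2$. This is incompatible with \eqref{eq:Z}, so $t_1\ge\alpha^2$. Bernstein's inequality gives $\p(|R|>u)\le2\exp(-0.4nu^2)$ for $u\le\alpha/2$, and hence
\[
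\E\big[\exp(0.3nR^2);\,|R|\le\alpha/2\big]\le7 .
\]

Now draw $G$ from $\mu_1^t$ with $t\ge t_1$, and draw $\phi,\phi'$ independently from the posterior. The triple has density $L(\phi,G)L(\phi',G)/Z$ with respect to $\mu_0^t$ and two independent prior draws. Splitting according to whether $Z\le28$ gives $\p(|R|\le\alpha/2)\le1/4+7/28=1/2$. Therefore
\[
\sum_{i\ne j}\E\big(\E[\phi_i\phi_j\mid G]\big)^2\ge n^2\,\E R^2-n/\alpha^2\ge cn^2 .
\]
Lemma~\ref{lem:entropy}(a), with $\mu=\mu_1$ and $Q=\mu_0$, now shows that
\begin{equation}\label{eq:slope}
\frac{d}{dt}\KL(\mu_1^t\|\mu_0^t)\ge cn\qquad(t_1\le t\le1).
\end{equation}

\smallskip\noindent\emph{Step 3: The window is short.}
Changing one edge changes $\log Z$ by at most a constant, because the odds under both models are of order $t/n$. Generate $G$ from the $\phi_i$ and one uniform variable per pair. Resampling $\phi_i$ can change only the pairs at $i$ whose uniform variable is below $d_0/n$. Resampling a uniform variable changes its pair with probability at most $2d_0/n$. The Efron--Stein inequality gives $\mathrm{Var}_{\mu_1^t}(\log Z)\le Cn$.

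Let $t_2=\min\{1,t_1+b/\sqrt n\}$ for a large constant $b$. If $t_2<1$, then \eqref{eq:slope} gives $\E_{\mu_1^{t_2}}\log Z\ge cb\sqrt n$. By the Chebyshev and Markov inequalities,
\[
\omega(t_2)\le\mu_1^{t_2}(\log Z\le\sqrt n)+\mu_0^{t_2}(\log Z>\sqrt n)\le\frac{C}{(cb-1)^2}+\ee^{-\sqrt n}.
\]
For large $b$, \eqref{eq:fano} then gives $H(t_2)\le1/400$. If $t_2=1$, the same bound holds by Step 1. So some $t\in[t_1,t_2]$ has $-H'(t)\ge\sqrt n/(400b)$.

Finally, let $Q$ be the equal mixture of the two models. The prior mean of $D'(t)$ is $-H'(t)$. By Lemma~\ref{lem:entropy}(b) with $w=13/d_0$, the prior mean of $\mathcal R(t)$ is at least $c\sqrt n$. For $d\ge d_0$, consider the graphons $16t/d$ and $t(16+3\phi\phi')/d$, the second defined on the two values of $\phi$. Their full networks have laws $\mu_0^t$ and $\mu_1^t$, and their probability matrices are $tP$. By \eqref{eq:bayes}, the mean of $\Reg_0$ over these two graphons is at least $t^2(d_0/d)\,c\sqrt n$. Since $t\ge\alpha^2$, the claim follows.
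\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The regret bounds are Theorems~\ref{thm:upper} and~\ref{thm:lower}. The upper bound on relative entropy is \eqref{eq:kl}. For the lower bound, $\sup_W\KL(\mu_W\|Q)$ is at least the mutual information under any prior, and this is at least $K/2$ for the uniform prior on the graphons of Lemma~\ref{lem:packing}. Finally, $J\to\infty$ exactly when $d$ is eventually below every iterate of the logarithm.
\end{proof}

\end{document}
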